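\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{How Often Can a Penalty Destabilize Off-Policy Temporal Difference Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy Temporal Difference (TD) learning with linear function approximation can diverge. A sufficiently large penalty on the updates, which amounts to a smaller discount factor, restores convergence. The penalty also biases the solution, so one would like to lower it until convergence is about to fail. This presumes that the convergent penalties form a half-line. In this work, we ask what this set really looks like. We prove that with $d$ features it consists of at most $\lfloor d^2/4\rfloor+1$ intervals, and that this number is attained for every $d$. Thus TD can converge without a penalty and then lose and regain convergence $\lfloor d^2/4\rfloor$ times as the penalty grows, even with features that are arbitrarily close to orthonormal. Any $k$ prescribed intervals of divergence can be produced with $O(\sqrt k)$ features. The proof also gives the exact maximum number of stability intervals on a line of real $d\times d$ matrices, for which the constructions known to us gave a number linear in $d$.
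\end{abstract}

\section{Introduction}
Prediction in Reinforcement Learning (RL) is the task of estimating the value function of a target policy from samples \cite{sb}. If the target policy generates the samples, TD learning with linear features converges \cite{tvr}. If another policy generates them, the iterates may grow without bound \cite{baird}.

Diddigi, Kamanchi and Bhatnagar \cite{dkb} address this by subtracting $\eta$ times the current value estimate from the TD error. They prove convergence when $\eta$ exceeds an explicit bound. The bound is conservative and the penalty introduces bias, so they recommend tuning $\eta$ to balance convergence against accuracy. In their experiment, convergence sets in at some value of $\eta$ and persists above it. We ask whether this has to be so. Can the penalty make a convergent algorithm diverge, and if it can, how many times? The answer is exactly $\lfloor d^2/4\rfloor$ times, where $d$ is the number of features.

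We first describe the closest earlier work. In \cite{amit}, a reduced discount factor is identified with a regularizer on the value estimates. In \cite{gb}, the stability of off-policy TD is related to the spectrum of its iteration matrix, with particular attention to orthonormal features. In \cite{mk}, ridge regularization is shown to be capable of making the error of off-policy TD much worse. In \cite{ll}, stability of multi-step TD is shown not to be monotone in the number of steps. The nearest result in RL is \cite{az}, on tabular average-reward TD with a rank-one parameter. Its stable parameters form a finite union of intervals, and an example with two intervals is given.

Our question is also one about lines of matrices. In \cite{hs}, a line of complex $d\times d$ matrices is shown to change inertia at most $d^2$ times under nonsingularity conditions. For real matrices, the classical determinant tests (see \cite{sta}) allow at most $d(d+1)/2$ boundary points. Families of polynomials with one or two parameters are treated in \cite{gry}. In the other direction, \cite{dch} constructs lines with $d/2+1$ stability intervals. There the parameter enters only the constant coefficient of the characteristic polynomial, and the general case is left open \cite[Remark 1]{dch}. We know of no earlier construction with a superlinear count. Finally, the loss of stability of a $2\times2$ matrix upon adding a positive diagonal matrix is Turing's diffusion-driven instability \cite{turing}. Existence conditions in higher dimensions are given in \cite{vc}.

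Our contributions are the following.
\begin{itemize}
\item We show that the maximum number of intervals of convergent penalties is $\lfloor d^2/4\rfloor+1$.
\item We show that this maximum is attained for every feature Gram matrix with distinct eigenvalues.
\item We show that the intervals of divergence can be placed arbitrarily, using a number of features that is asymptotically within a factor of two of the least possible.
\end{itemize}
Section II fixes the setting and Section III states the main result. Section IV proves it. Section V studies where the divergence can occur. Section VI gives two explicit examples, and Section VII concludes.

\section{Background and Preliminaries}
An \emph{instance} consists of a finite Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$, a target policy $\pi$, a behavior policy $\mu$ and features $\phi(s)\in\R^d$. We assume that $\mu(s,a)>0$ whenever $\pi(s,a)>0$, that the behavior chain is irreducible and aperiodic, and that the matrix $\Phi$ with rows $\phi(s)^T$ has rank $d$. Let $D_\mu$ be the diagonal matrix of the stationary distribution of the behavior chain. Let $P_\pi$ and $r_\pi$ be the transition matrix and expected reward under $\pi$.

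With $\rho_n=\pi(s_n,a_n)/\mu(s_n,a_n)$, the algorithm of \cite{dkb} is
\begin{equation}\label{alg}
\theta_{n+1}=\theta_n+\alpha_n\rho_n\big(r_n+\gamma\phi(s_{n+1})^T\theta_n-(1+\eta)\phi(s_n)^T\theta_n\big)\phi(s_n).
\end{equation}
The step-sizes are positive and nonincreasing, with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Write the increment as $\alpha_n(\hat b_n-\hat A_n\theta_n)$. The stationary means of $\hat b_n$ and $\hat A_n$ are $b=\Phi^TD_\mu r_\pi$ and
\begin{equation}\label{pencil}
A_\eta=(1+\eta)C-\gamma B=A_0+\eta C,\qquad C=\Phi^TD_\mu\Phi,\quad B=\Phi^TD_\mu P_\pi\Phi .
\end{equation}
We call $C$ the \emph{Gram matrix}. It is symmetric positive definite.

\begin{definition}
A real polynomial is \emph{stable} if all its roots have negative real part, and \emph{unstable} if some root has positive real part. A real matrix $M$ is stable or unstable if $\det(zI+M)$ is. The \emph{stable set} of an instance is $E=\{\eta\ge0: A_\eta\text{ is stable}\}$. A \emph{gap} is a component of $[0,\infty)\setminus E$ that lies between two points of $E$.
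\end{definition}

The set $E$ contains all large $\eta$. The analysis in \cite{dkb} uses positive definiteness of $A_\eta$, which is monotone in $\eta$ but is only sufficient for convergence. The following standard consequence of the ODE method \cite{bmp} shows that stability is the deciding property.

\begin{lemma}\label{ode}
If $A_\eta$ is stable, then $\theta_n\to A_\eta^{-1}b$ almost surely. If $A_\eta$ is unstable and $\alpha_0\|\hat A_n\|<1$ for every transition, then for Lebesgue-almost every $\theta_0$ the iterates are almost surely unbounded.
\end{lemma}
\begin{proof}
The Poisson equation of the finite chain $(s_n,a_n,s_{n+1})$ writes $\hat A_n-A_\eta$ as a bounded martingale difference plus a telescoping term. Hence $\sum\alpha_n(\hat A_n-A_\eta)$ converges almost surely, and so does $\sum\alpha_n(\hat b_n-b)$. Fix such a sample path and cut time into blocks whose step-sizes have sums tending to $1$. By summation by parts and Gronwall's inequality, the iterates on block $k$, started at $x$, stay within $o(1)(1+\|x\|)$ of the solution of $\dot\theta=b-A_\eta\theta$ started at $x$. If $A_\eta$ is stable, then $e^{-A_\eta}$ is a contraction in a suitable norm, and convergence follows.

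Now let $A_\eta$ be unstable. Block $k$ acts by an affine map with linear part $M_k\to M=e^{-A_\eta}$. Split $x=x_1+x_2$ according to the eigenvalues of $M$ of modulus $>1$ and $\le1$. Choose norms with $\|Mx_1\|\ge\lambda\|x_1\|$ and $\|Mx_2\|\le\lambda'\|x_2\|$, where $1<\lambda'<\lambda$. For large $k$, $M_k$ preserves the cone $\|x_2\|\le\|x_1\|$ and multiplies $\|x_1\|$ on it by at least $\lambda'$. All the matrices $I-\alpha_n\hat A_n$ are invertible, so the homogeneous recursion has an unbounded solution. The starting points with bounded iterates therefore lie in a proper affine subspace. Fubini's theorem completes the proof.
\end{proof}

Only finitely many $\eta$ are covered by neither case, as the proof of Theorem \ref{upper} will show.

\section{The Main Result}
\begin{theorem}\label{main}
\begin{enumerate}
\item[(a)] The stable set of an instance with $d$ features is a union of at most $\lfloor d^2/4\rfloor+1$ intervals.
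\item[(b)] Let $\gamma\in(0,1)$ and let $C$ be any symmetric positive definite $d\times d$ matrix with distinct eigenvalues. There is an instance with discount factor $\gamma$ and Gram matrix $C$ such that $0\in E$ and $E$ has exactly $\lfloor d^2/4\rfloor$ gaps. Each gap contains an open interval on which $A_\eta$ is unstable.
\item[(c)] The instance in (b) can be chosen with $3d$ states and two actions. Alternatively, its policies can be chosen equal, at every state, to any given action distributions $\pi,\mu$ such that $K=\sum_a\pi(a)^2/\mu(a)$ satisfies $1/\gamma^2<K<\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The matrix $A_\eta/(1+\eta)$ is that of unpenalized off-policy TD(0) with discount factor $\gamma/(1+\eta)$. So the same sharp count holds for the number of times that lowering the discount factor can destroy convergence.
\end{remark}

\begin{remark}
The condition on $K$ cannot be weakened. The Cauchy--Schwarz inequality gives $|x^TBx|\le\sqrt K\,x^TCx$. If $\gamma^2K\le1$, then $A_\eta$ is positive definite for every $\eta>0$ and there are no gaps.
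\end{remark}

\begin{remark}
If $C$ is a multiple of the identity, the penalty translates the spectrum and $E$ is a half-line. By (b), no bound greater than one on the condition number of $C$ removes even one gap from the worst case.
\end{remark}

\section{Stability Analysis}
We first prove the upper bound. For the lower bound we construct polynomials, assemble them into a line of matrices, and realize that line by an MDP.

\subsection{The upper bound}
For a monic real polynomial $f$ of degree $n$, let $\mathcal H_f$ map a real polynomial $u$ of degree less than $n$ to the even part of $uf$. In the bases $z^j$ and $z^{2i}$, $0\le i,j<n$, this is the classical Hurwitz matrix of $f$, up to ordering and transposition.

\begin{lemma}\label{hur}
If $f$ is stable, then $\mathcal H_f$ is invertible. If $f$ has $m$ roots on the imaginary axis, counted with multiplicity, then $\dim\ker\mathcal H_f\ge m/2$.
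\end{lemma}
\begin{proof}
If $uf$ is odd, then $u(z)f(z)=-u(-z)f(-z)$. For stable $f$, the polynomials $f(z)$ and $f(-z)$ are coprime. So $f(-z)$ divides $u$, and $u=0$.

For the second claim write $f=f_1f_2$, where $f_1$ collects the imaginary roots. Then $f_1(-z)=(-1)^mf_1(z)$. The $\lceil m/2\rceil$ polynomials $z^jf_2(-z)$ with $j=m-1,m-3,\ldots\ge0$ lie in the kernel.
\end{proof}

\begin{theorem}\label{upper}
A line in the space of real $d\times d$ matrices meets the stable matrices in at most $\lfloor d^2/4\rfloor+1$ intervals.
\end{theorem}
\begin{proof}
It suffices to treat lines $M+\eta N$ with $N$ stable. Indeed, if $M$ and $N$ are any two stable points of a line, the matrices $M+\eta N$, $\eta\ge0$, are positive multiples of the points of the segment $[M,N)$.

Put $f_\eta(z)=\det(zI+M+\eta N)$ and $\Delta(\eta)=\det\mathcal H_{f_\eta}$. The $(i,j)$ entry of $\mathcal H_{f_\eta}$ is the coefficient of $z^{2i-j}$ in $f_\eta$, which has degree at most $d-2i+j$ in $\eta$. Hence
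\[
\deg\Delta\le d^2-\tbinom d2=\tfrac12d(d+1).
\]
The determinant of a polynomial matrix vanishes at least to the order of its corank. By Lemma \ref{hur}, $\Delta$ vanishes at $\eta$ to order at least $m(\eta)/2$, where $m(\eta)$ is the number of imaginary roots of $f_\eta$.

Let $\eta_0<\dots<\eta_k$ lie in distinct stable intervals. The monic stable polynomials of degree $d$ form a connected set, since all roots can be moved linearly to $-1$. Thus the numbers $\Delta(\eta_j)$ are nonzero and have one sign. Each interval $(\eta_{j-1},\eta_j)$ contains a boundary point of the stable set, which is a zero of $\Delta$. It therefore contains at least two zeros, counted with multiplicity.

All $d$ roots of $f_{\eta_0}$ are in the left half-plane. As $\eta\to-\infty$, all of them are eventually in the right half-plane. The number of roots on the left is locally constant where $m(\eta)=0$ and changes by at most $m(\eta)$ across $\eta$. So $\sum_{\eta<\eta_0}m(\eta)\ge d$, and $\Delta$ has at least $\lceil d/2\rceil$ zeros below $\eta_0$. We obtain
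\[
2k+\lceil d/2\rceil\le\tfrac12d(d+1),
\]
which is $k\le\lfloor d^2/4\rfloor$.
\end{proof}

\subsection{A chain of polynomials}
\begin{definition}
A family $F_y$ of polynomials or matrices \emph{alternates $k$ times} if there are \emph{test points} $y_0<\dots<y_{2k}$ such that $F_{y_j}$ is stable for even $j$ and unstable for odd $j$.
\end{definition}
This property survives small perturbations that preserve the degree or size. We need the following classical fact about positive real functions \cite{brune}.

\begin{lemma}\label{pr}
Let $Z$ be a real rational function such that $Z(z)-\ell z$ is bounded on $\re z\ge0$ for some $\ell\ge0$. Suppose $Z(0)=0$ and $\re Z(\ii\omega)>0$ for real $\omega\ne0$. Then $Z$ has no other zero in $\re z\ge0$, and $Z'(0)>0$. Moreover $Z(z)\sim cz^j$ at infinity, with $c>0$ and $|j|\le1$.
\end{lemma}
\begin{proof}
The minimum principle for the bounded harmonic function $\re(Z(z)-\ell z)$ gives $\re Z>0$ in the open right half-plane. The leading term $cz^j$ of $Z$, at zero or at infinity, therefore has nonnegative real part on every ray $|\arg z|<\pi/2$. This forces $c>0$ and $|j|\le1$.
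\end{proof}

For even $m\ge2$ and $\eps\ge0$, put
\[
W_\eps(t)=\prod_{j=1}^m(t-j\eps).
\]
The next lemma produces a slow oscillation whose damping has the sign of $W_\eps$ at its squared frequency.

\begin{lemma}\label{osc}
Let $u_\eps,g_\eps$ be real polynomials, depending continuously on small $\eps\ge0$, with
\begin{equation}\label{key}
\re\big[u_\eps(\ii\omega)g_\eps(-\ii\omega)\big]=W_\eps(\omega^2)\qquad(\omega\in\R).
\end{equation}
Suppose $g_0(0)>0$ and $u_0=zq$, where $q$ is stable and $q(0)>0$. Suppose also that $\deg u_\eps\le\deg u_0$ and $\deg g_\eps\le\deg u_0+1$. Then for each $y^*>0$ and all small $\eps>0$, the family $zu_\eps+yg_\eps$, $0<y<y^*$, alternates $m/2$ times.
\end{lemma}
\begin{proof}
For $(\eps,y)$ near $(0,0)$, the polynomial $F=zu_\eps+yg_\eps$ is close to $z^2q$ and has the same degree. So
\[
F=(z^2+\beta z+t)\,\tilde q,
\]
where $\beta,t,\tilde q$ are real and continuous in $(\eps,y)$, equal $0,0,q$ at $(0,0)$, and $\tilde q$ is stable. Since $t\tilde q(0)=yg_\eps(0)$, the sign of $t$ is that of $y$. For $y>0$, therefore, $F$ is stable if $\beta>0$ and unstable if $\beta<0$.

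By \eqref{key},
\[
F(z)g_\eps(-z)-F(-z)g_\eps(z)=2zW_\eps(-z^2).
\]
Let $y>0$ and evaluate this at a root $\zeta\neq0$ of $z^2+\beta z+t$. We have $F(-\zeta)=-2\beta\zeta\tilde q(-\zeta)$ and $-\zeta^2=t+\beta\zeta$. Hence
\[
\beta\,\tilde q(-\zeta)g_\eps(\zeta)=W_\eps(t+\beta\zeta)=W_\eps(t)+\beta\zeta\cdot O(1).
\]
Thus $W_\eps(t)=\beta\,\big(q(0)g_0(0)+o(1)\big)$ as $(\eps,y)\to(0,0)$, and $\beta$ has the sign of $W_\eps(t)$.

Fix $y_1\in(0,y^*)$ such that this holds for $0<y\le y_1$ and all small $\eps$. At $y=y_1$, the value of $t$ stays bounded away from zero as $\eps\to0$. So, for small $\eps$, as $y$ increases from $0$ to $y_1$, $t$ successively attains the values $(j+\frac12)\eps$, $j=0,\dots,m$. The sign of $W_\eps$ at these values is $(-1)^j$.
\end{proof}

\begin{lemma}\label{desc}
Let $p_n$ be a monic stable polynomial of degree $n\ge2$. All families below are indexed by $\tau>0$.
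\begin{enumerate}
\item[(a)] If $n$ is odd, there is a monic stable $p_{n-1}$ of degree $n-1$ such that $p_n+\tau p_{n-1}$ alternates $(n-1)/2$ times.
\item[(b)] If $n$ is even, there are monic $p_{n-1},p_{n-2}$ of degrees $n-1,n-2$, with $p_{n-1}(0)<0$ and $p_{n-2}$ stable, such that $p_n+\tau p_{n-1}$ and $p_{n-1}+\tau p_{n-2}$ each alternate $(n-2)/2$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $m=n-1$ and $g(z)=z^np_n(1/z)$. Then $g$ is stable of degree $n$, and $g(0)=1$. By Lemma \ref{hur}, there is a unique $u_\eps$ of degree at most $m$ satisfying \eqref{key} with $g_\eps=g$, and it is continuous in $\eps$. The function $u_0/g$ vanishes at zero and has real part $\omega^{2m}/|g(\ii\omega)|^2$ at $\ii\omega$. By Lemma \ref{pr}, $u_0=zq$ has degree $m$, with $q$ stable and $q(0)>0$. By Lemma \ref{osc}, $zu_\eps+yg$ alternates $m/2$ times for small $\eps>0$.

The polynomial $u_\eps$ has $m-1$ roots near those of $q$ and one real root near zero. That root is negative, because $u_\eps(0)=W_\eps(0)>0$ and $u_0'(0)>0$. Hence $p_{n-1}(z)=z^mu_\eps(1/z)/u_\eps(0)$ is monic and stable. Reversing the coefficients of $zu_\eps+yg$ gives $yp_n+u_\eps(0)p_{n-1}$. Reversal inverts the roots, which preserves the signs of their real parts. Take $\tau=u_\eps(0)/y$.

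(b) For $n=2$ take $p_1=z-1$ and $p_0=1$. Otherwise let $m=n-2$. By Lemma \ref{hur}, there is a unique $h_\eps$ of degree less than $n$ with
\[
\re\big[h_\eps(\ii\omega)p_n(-\ii\omega)\big]=\omega^2W_\eps(\omega^2).
\]
Setting $\omega=0$ shows that $h_\eps=zg_\eps$ with $\deg g_\eps\le m$. Lemma \ref{pr}, applied to $zg_0/p_n$, shows that $g_0$ is stable of degree $m$, with positive constant and leading coefficients. The same then holds for $g_\eps$ when $\eps$ is small. Write
\[
p_n=\kappa_\eps g_\eps+zv_\eps,\qquad v_\eps=\ell_\eps zg_\eps+u_\eps,\qquad\deg u_\eps\le m,
\]
where $\kappa_\eps=p_n(0)/g_\eps(0)>0$ and $\ell_\eps>0$. Substitution shows that both pairs $(v_\eps,g_\eps)$ and $(u_\eps,g_\eps)$ satisfy \eqref{key}. The polynomial $v_\eps$ is monic of degree $m+1$. The coefficient of $\omega^{2m}$ in \eqref{key} shows that $u_\eps$ has degree $m$ and a positive leading coefficient.

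Lemma \ref{pr} applies to $v_0/g_0$ and to $u_0/g_0$, so both pairs meet the hypotheses of Lemma \ref{osc}. Use $y^*=\kappa_0/2$, fix a small $\eps>0$ and drop it from the notation. Then each of
\[
zv+yg=p_n-(\kappa-y)g\qquad\text{and}\qquad zu+yg\qquad(0<y<\kappa)
\]
alternates $m/2$ times. Let $p_{n-1}$ and $p_{n-2}$ be the monic positive multiples of $zu-Lg$ and of $g$, where $L>0$. Then $p_{n-1}(0)<0$. The family $p_{n-1}+\tau p_{n-2}$ runs through positive multiples of $zu+yg$, $y>-L$, so it alternates $m/2$ times. Also $p_n+\tau(zu-Lg)/L\to p_n-\tau g$ as $L\to\infty$. So for large $L$, the family $p_n+\tau p_{n-1}$ alternates $m/2$ times as well.
\end{proof}

\subsection{From polynomials to an MDP}
We now place the families of Lemma \ref{desc} on a single line of matrices, each at its own scale. Gluing by separation of scales is the idea of Viro's patchworking \cite{viro}, and the bordering step goes back to \cite{fl}.

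\begin{lemma}\label{glue}
Let $p_0,\dots,p_d$ be monic real polynomials with $\deg p_n=n$, and let $\Lambda_\delta=\diag(1,\delta,\dots,\delta^{d-1})$. There is a real matrix $H$ with $\det(zI+H)=p_d$ and the following property. If $\tau>0$ and $p_n+\tau p_{n-1}$ is stable (respectively unstable), then so is $H+\tau\delta^{n-d}\Lambda_\delta$ for all small $\delta>0$.
\end{lemma}
\begin{proof}
Take $H$ upper Hessenberg with all subdiagonal entries $-1$. Let $H_n$ be its trailing $n\times n$ block, with first row $(h_1,\dots,h_n)$. If $\det(zI+H_j)=p_j$ for $j<n$, expansion along this row gives
\[
\det(zI+H_n)=zp_{n-1}+h_1p_{n-1}+h_2p_{n-2}+\dots+h_np_0 .
\]
Since $p_0,\dots,p_{n-1}$ span the polynomials of degree less than $n$, the row can be chosen to make this equal $p_n$. This defines $H$ by induction.

As $\delta\to0$, the first $d-n$ diagonal entries of $\tau\delta^{n-d}\Lambda_\delta$ tend to $+\infty$, the next equals $\tau$, and the others tend to zero. By the Gershgorin circle theorem, $d-n$ eigenvalues of $H+\tau\delta^{n-d}\Lambda_\delta$ have real parts tending to $+\infty$. Divide $\det(zI+H+\tau\delta^{n-d}\Lambda_\delta)$ by the product of the $d-n$ large entries. By multilinearity, the quotient converges coefficientwise to
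\[
\det(zI+H_n+\tau e_1e_1^T)=p_n+\tau p_{n-1}.
\]
So the remaining $n$ roots converge to the roots of this polynomial.
\end{proof}

\begin{lemma}\label{mdp}
Let $C$ be symmetric positive definite and let $B$ be real, both $d\times d$. Then $(C,B)$ arises in \eqref{pencil} from an instance with $3d$ states and two actions. If $\|C^{-1/2}BC^{-1/2}\|^2<K$, it also arises from an instance whose policies equal, at every state, any given $\pi,\mu$ with $\sum_a\pi(a)^2/\mu(a)=K$.
\end{lemma}
\begin{proof}
We may assume $C=I$, and multiply the features by $C^{1/2}$ afterwards.

For the first claim, take $d$ states with features $e_i$ and weight $w$, and $2d$ states with features $\pm Le_i$ and weight $w/(2L^2)$. Choose $w$ so that the weights form a probability vector $\nu$. From the state $e_i$, let $P_\pi$ move to a distribution on the states $\pm Le_j$ with mean feature $2B^Te_i$. This is possible for large $L$. From the other states, let it move to the uniform distribution on the states $\pm Le_j$. With weights $\nu$, the two matrices in \eqref{pencil} are $2wI$ and $2wB$, so we divide the features by $\sqrt{2w}$. As in \cite{az}, let $\mu$ take the target action with probability $q=\min_s\nu(s)$, and otherwise an action with transition matrix $(\mathbf 1\nu^T-qP_\pi)/(1-q)$. The behavior chain then has transition matrix $\mathbf 1\nu^T$.

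For the second claim, choose an integer $N$ so large that $\tilde B=(N+2)B/N$ satisfies $\|\tilde B\|^2<K$. A state is a pair $(j,x)$ with $0\le j\le N$, and its feature is $x$. At each step draw a fresh $\xi$ uniformly from $\{\pm1\}^d$. For $j<N$, action $a$ leads to $(j+1,x')$, where
\[
x'=\frac{\rho(a)}K\tilde B^Tx+\Big(I-\frac{\tilde B^T\tilde B}K\Big)^{1/2}\xi,\qquad\rho(a)=\frac{\pi(a)}{\mu(a)}.
\]
From $j=N$, move to $(0,\xi)$ or $(N,\xi)$ with equal probability. The states reachable from the states $(0,\xi)$ form a finite irreducible aperiodic chain. Since $\E_\mu\rho^2=K$, induction gives $\E[xx^T\mid j]=I$ in stationarity. Likewise $\E[\rho xx'^T\mid j]$ equals $\tilde B$ for $j<N$ and $0$ for $j=N$. The event $j<N$ has stationary probability $N/(N+2)$, so the two matrices are $I$ and $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) follows from Theorem \ref{upper}. For the other parts we construct a stable matrix $A$ such that $A+\eta C$, $\eta>0$, alternates $\lfloor d^2/4\rfloor$ times. For $d=1$ take $A=1$.

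For $d\ge2$, start from $p_d=\det(zI+C)$. If $d$ is odd, apply Lemma \ref{desc}(a) once. Then apply Lemma \ref{desc}(b) repeatedly, down to $p_0$. List the test points of the families $p_n+\tau p_{n-1}$ in the order $n=d,\dots,1$. Each list begins and ends with a stable point. For each even $n$, append a large $\tau$ for which $p_n(0)+\tau p_{n-1}(0)<0$. The corresponding monic polynomial has a positive root, so it is unstable. For even $n$, the families $n$ and $n-1$ together contribute $\frac{n-2}2+1+\frac{n-2}2=n-1$ alternations. The total is
\[
1+3+\dots+(d-1)=\frac{d^2}4\quad(d\text{ even}),\qquad\frac{d-1}2+\frac{(d-1)^2}4=\frac{d^2-1}4\quad(d\text{ odd}).
\]
For small $\delta$, the numbers $\tau\delta^{n-d}$ increase along this finite list. By Lemma \ref{glue}, the family $H+y\Lambda_\delta$, $y>0$, alternates $\lfloor d^2/4\rfloor$ times.

The matrix $H$ has the same distinct real eigenvalues as $C$, so $H=SCS^{-1}$ for a real $S$. Put $A=S^{-1}\Lambda_\delta S$. Then $A$ is stable, and
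\[
A+\eta C=\eta\,S^{-1}\big(H+\eta^{-1}\Lambda_\delta\big)S
\]
alternates $\lfloor d^2/4\rfloor$ times, as required.

The same is true with $cA$ in place of $A$, for any $c>0$. Apply Lemma \ref{mdp} to $B=(C-cA)/\gamma$, so that $A_0=cA$. Its second part is available for small $c$, because $\|C^{-1/2}BC^{-1/2}\|^2\to1/\gamma^2<K$. Instability is an open condition, and by (a) there are no further gaps.
\end{proof}

\begin{remark}
The proof shows that Theorem \ref{upper} is sharp for every $d$. One may also read $-A$ as a stable reaction Jacobian, a diagonal $C$ as a diffusion matrix, and $\eta$ as a squared wavenumber. Then, for any distinct positive diffusion coefficients, the largest possible number of disjoint bands of non-decaying wavenumbers with $d$ species is $\lfloor d^2/4\rfloor$.
\end{remark}

Some hypothesis on the multiplicities of the eigenvalues of $C$ is needed in Theorem \ref{main}(b), even when $C$ is not a multiple of the identity. We use the following theorem of Khavinson and Neumann \cite{kn}: if $R$ is a rational function of degree $n\ge2$, then $R(z)=\bar z$ has at most $5n-5$ solutions.

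\begin{proposition}\label{rankone}
If $d\ge2$ and $C$ has an eigenvalue of multiplicity $d-1$, then there are at most $5d-5$ gaps.
\end{proposition}
\begin{proof}
After rescaling $\eta$, we have $C=I+\sigma ww^T$ with $\|w\|=1$, $\sigma>-1$ and $\sigma\neq0$. Write $\det(zI+A_0+\eta\sigma ww^T)=p(z)+\eta\sigma q(z)$, with $p,q$ monic of degrees $d,d-1$. Let $k$ be the degree of their greatest common divisor.

Each gap contains an $\eta$ at which $A_\eta$ has an imaginary eigenvalue $-\ii\omega$. Then $z=\eta+\ii\omega$ satisfies $p(z)+\eta\sigma q(z)=0$. Either $z$ is one of at most $k$ common roots of $p$ and $q$, or
\[
\bar z=2\eta-z=R(z),\qquad R(z)=-z-\frac{2p(z)}{\sigma q(z)}.
\]
Here $R(z)\sim-(1+2/\sigma)z$ at infinity, with $|1+2/\sigma|>1$, so $R$ has degree $d-k$. The equation has one solution if $d-k=1$, and at most $5(d-k)-5$ otherwise. Distinct gaps give distinct $z$.
\end{proof}

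\section{About the Location of the Gaps}
The gaps constructed above lie at widely separated scales. With about twice as many features they can be put anywhere.

\begin{theorem}\label{loc}
Let $\gamma\in(0,1)$, and let $G\subset(0,\infty)$ be a union of $k\ge1$ disjoint compact intervals of positive length. There is an instance with $4\lceil\sqrt k\rceil-1$ features such that $E=[0,\infty)\setminus G$ and $A_\eta$ is unstable in the interior of $G$. Every instance with this stable set has at least $2\sqrt k$ features.
\end{theorem}
\begin{proof}
The last claim is Theorem \ref{main}(a). Let $r=\lceil\sqrt k\rceil$. Add intervals in $(-\frac12,0)$ until there are $r^2$, and divide them into $r$ groups of $r$. Let $x^*_{j,1},\dots,x^*_{j,2r}$ be the endpoints in group $j$. For $x$ near $x^*$, expand in partial fractions:
\[
h_j(\eta;x)=\frac{\prod_{l=1}^{2r}(\eta-x_{j,l})}{\prod_{l=1}^{2r-1}(\eta+l)}=\eta+\beta_j-\sum_{l=1}^{2r-1}\frac{v_{j,l}}{\eta+l}.
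\]
Let $L=\diag(1,\dots,2r-1)$ and let $J$ be the $(2r-1)\times2r$ matrix of ones. Let $V$ be the $2r\times(2r-1)$ matrix whose rows $2j-1$ and $2j$ both equal $(v_{j,l})_l$. Put
\[
Q=\bigoplus_{j=1}^r\beta_jI_2,\qquad
\Omega=\bigoplus_{j=1}^r\begin{pmatrix}0&j\\-j&0\end{pmatrix},\qquad
A_0=\begin{pmatrix}L&J\\\eps^2V&\eps\Omega+\eps^2Q\end{pmatrix},\qquad
C=\begin{pmatrix}I&0\\0&\eps^2I\end{pmatrix}.
\]

Since $\Omega$ is skew-symmetric, the symmetric part of $C^{-1}A_0$ does not depend on $\eps$. So there is a number $T$, larger than all endpoints and independent of $\eps$ and of $x$ near $x^*$, such that $C^{-1}A_\eta$ is positive definite for $\eta\ge T$. For these $\eta$, the matrix $A_\eta$ is stable: $A_\eta w=\lambda w$ with $w\ne0$ gives $(\re\lambda)\,w^*C^{-1}w=\re(w^*C^{-1}A_\eta w)>0$.

Now let $\eta\in[-\frac12,T]$ and let $\eps$ be small. Then $2r-1$ eigenvalues of $A_\eta$ are close to the positive numbers $l+\eta$. By the Schur complement formula, a bounded $\nu$ gives an eigenvalue $\eps\nu$ exactly when
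\[
\det(\Omega+\eps X-\nu I)=0,\qquad X=Q+\eta I-V\big(L+(\eta-\eps\nu)I\big)^{-1}J.
\]
At $\eps=0$ the roots are $\pm\ii j$ and are simple. They continue to analytic functions $\nu_j(\eps,\eta,x)$ and their conjugates, which account for the other $2r$ eigenvalues. As $\Omega$ is normal, $\partial_\eps\nu_j=w_j^*Xw_j$ at $\eps=0$, where $w_j$ is the unit eigenvector of $\Omega$ for $\ii j$. The real part of this derivative is half the trace of the $j$th diagonal block of $X$, which is $h_j(\eta;x)$. Hence $\re\nu_j/\eps$ extends real-analytically to $\eps=0$, with value $h_j(\eta;x)$.

Consider the $2r^2$ equations $\re\nu_j(\eps,x^*_{j,l},x)/\eps=0$. They hold at $(\eps,x)=(0,x^*)$, where their Jacobian in $x$ is diagonal and invertible. The implicit function theorem gives a solution $x(\eps)\to x^*$. With this choice, $\re\nu_j/\eps$ is $C^1$-close to $h_j(\cdot\,;x^*)$ on $[-\frac12,T]$ and vanishes at all its zeros, which are simple. The two functions therefore have the same sign everywhere on this interval. That sign is negative inside the intervals of group $j$, zero at their endpoints, and positive elsewhere. Lemma \ref{mdp}, with $B=(C-A_0)/\gamma$, provides the instance.
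\end{proof}

\begin{remark}
The polynomial $\det A_\eta$ has degree $d$ and is positive on $E$. So at most $\lfloor d/2\rfloor$ gaps contain a singular $A_\eta$. Across every other gap the fixed point $A_\eta^{-1}b$ varies smoothly, although the algorithm ceases to converge to it.
\end{remark}

\section{Examples}
Both examples are exact calculations.

First, take five states and five actions, where action $j$ leads to state $j$. The behavior policy is uniform. The target policy moves from states $1,2,5$ to state $2$, and from states $3,4$ to state $4$. Let $\gamma=0.9$ and let the features of the five states be
\[
(1,1),\quad(2,2),\quad(-2,0),\quad(-4,0),\quad(-1,0).
\]
Then
\[
5C=\begin{pmatrix}26&5\\5&5\end{pmatrix},\qquad
5B=\begin{pmatrix}28&4\\6&6\end{pmatrix},\qquad
5A_\eta=\begin{pmatrix}0.8+26\eta&1.4+5\eta\\-0.4+5\eta&-0.4+5\eta\end{pmatrix}.
\]
The last matrix has trace $0.4+31\eta$ and determinant $(5\eta-0.4)(21\eta-0.6)$. Therefore
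\[
E=[0,\tfrac1{35})\cup(\tfrac2{25},\infty).
\]
The algorithm converges with $\eta=0$, diverges with $\eta=0.05$, and converges again with $\eta=0.1$. Equivalently, unpenalized off-policy TD(0) converges with discount factors $0.9$ and $0.8$, but diverges with $0.85$. The sufficient bound of \cite{dkb} is $1.7$ here.

Next, take
\[
A_0=\begin{pmatrix}1&30&-1800\\-1&-58&3654\\0&-1&63\end{pmatrix},\qquad C=\diag(1,2,3),
\]
which Lemma \ref{mdp} realizes with nine states. Writing $\det(zI+A_\eta)=z^3+a_1z^2+a_2z+a_3$, we find
\[
a_1=6(1+\eta),\qquad a_3=6(1+\eta)(\eta-3)(\eta-5),\qquad a_1a_2-a_3=60(1+\eta)(\eta-1)(\eta-2).
\]
A monic cubic is stable exactly when these three quantities are positive. So the gaps are $[1,2]$ and $[3,5]$, and their number is the maximum $\lfloor9/4\rfloor=2$. Throughout the first gap, $A_\eta$ is invertible.

\section{Conclusions and Future Work}
We have shown that raising the penalty of off-policy TD, or lowering its discount factor, can destroy convergence $\lfloor d^2/4\rfloor$ times and no more. Below the range in which $A_\eta$ is positive definite, convergence at one penalty does not certify convergence at a larger one. A bisection search can therefore miss the smallest convergent penalty. Orthonormal features remove this difficulty, while nearly orthonormal features do not.

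Two questions remain. Theorem \ref{loc} leaves a factor of two, and we do not know whether every configuration of $\lfloor d^2/4\rfloor$ gaps can be realized with $d$ features. It would also be of interest to find the maximum number of gaps for each pattern of eigenvalue multiplicities of $C$, between the linear bound of Proposition \ref{rankone} and the quadratic count of Theorem \ref{main}.

\end{document}
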